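# Mutual Information Estimation via Conditional Likelihood: Sharp Worst-Case Rates for Heavy-Tailed Density Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—We estimate mutual information from $n$ paired samples when the density ratio $w$ is a kernel from a known class, multiplied by an arbitrary function of each variable. Our estimator maximizes a penalized conditional likelihood of the observed pairing. If the log-kernels have sup-norm entropy $O(\epsilon^{-\gamma})$, $\gamma>0$, and $\mathrm E\,w^\beta$ is bounded for some $0<\beta<1$, its mean error is $O(n^{-1/2}+n^{-2/(2+\gamma)}+n^{-\beta})$. We construct a class on which no estimator does better. The last term is unavoidable even for one known kernel, and we also find it exactly for logarithmic and intermediate moment conditions. For a correct model with bounded kernels and factors, Hellinger bracketing entropy suffices for the rate $n^{-1/2}+n^{-2/(2+\gamma)}$. None of the results requires the ratio to be bounded away from zero.**

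## I. INTRODUCTION

Let $(X,Y)$ have law $P$, and let $Q:=P_X\otimes P_Y$. The mutual information (MI) of the pair is

$$I:=\int\log w\,dP,\qquad w:=\frac{dP}{dQ}.$$

If $w$ were known, $I$ could be estimated from samples by

$$\bar I_n:=\frac1n\sum_{i=1}^n\log w(X_i,Y_i).$$

Maximum Likelihood Mutual Information (MLMI), due to Suzuki, Sugiyama, and Tanaka [1], replaces $w$ by a fitted model. Its error was shown to be $O_p(n^{-1/(2+\gamma)})$ when the model is correct, has bracketing exponent $\gamma<2$, and is bounded above and away from zero. Under comparable conditions, Nguyen, Wainwright, and Jordan [2] obtained $O_p(n^{-1/2})$ for the Kullback–Leibler (KL) divergence.

These conditions exclude strong dependence, where $w$ is large on a small set and nearly zero elsewhere. They also tie the model to the unknown marginals, on which $w$ depends.

In this paper, we model $w$ only up to a factor $a(x)b(y)$, and we eliminate that factor by conditioning. Under a sup-norm entropy condition and a moment condition on $w$, we determine the worst-case minimax error up to constants, with no logarithmic gap. The tail of $w$ contributes $n^{-\beta}$ if $\mathrm E\,w^\beta$ is bounded, $0<\beta<1$. It contributes $(\log n)^{1-p}$ if only $\mathrm E|\log w|^p$ is bounded, $p\ge2$.

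In the bounded setting of [1], we remove both the lower bound on the model and the restriction $\gamma<2$, and the stochastic rate $n^{-1/(2+\gamma)}$ becomes $n^{-1/2}+n^{-2/(2+\gamma)}$. For $\gamma<2$ and a correct model, MLMI itself attains this rate.

## II. NEW MI ESTIMATOR

In this section, we define the model and the estimator.

**Formulation:** We observe $n\ge2$ i.i.d. pairs $(X_i,Y_i)$ from $P$ on a product of measurable spaces, and we assume $I<\infty$. We write $Pf$ and $Qf$ for integrals, and $w$ inside an expectation means $w(X,Y)$. A *kernel* is a measurable function of $(x,y)$ with values in $[0,\infty)$. Let

$$D(w\|v):=Q\Big(w\log\frac wv-w+v\Big),\qquad h^2(v,v'):=Q(\sqrt v-\sqrt{v'})^2 .$$

The inequality $\log s\le s-1$ at $s=\sqrt{v/w}$ gives $h^2(v,w)\le D(w\|v)$. The modeling error of a kernel $g$ is

$$D(g):=\inf_{a,b}D(w\|abg),$$

where $a=a(x)$ and $b=b(y)$ range over non-negative measurable functions.

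**Conditional Likelihood of the Pairing:** Draw a uniform permutation $\sigma$ independently of the data, and put $Y'_{\sigma(i)}:=Y_i$. The *broken sample* is $S:=(X_1,\dots,X_n,Y'_1,\dots,Y'_n)$.

A *candidate* is a non-negative $n\times n$ matrix $U$ that is a measurable function of $S$. Every kernel gives a candidate, denoted by the corresponding capital letter, e.g., $G_{ij}:=g(X_i,Y'_j)$. Define

$$Z(U):=\frac1{n!}\sum_\pi\prod_iU_{i\pi(i)},\qquad \ell(U):=\frac1n\log\frac{\prod_iU_{i\sigma(i)}}{Z(U)},$$

with $\ell(U):=-\infty$ if the numerator vanishes. The score $\ell(U)$ does not change when rows and columns are multiplied by positive numbers. Hence $a$ and $b$ never have to be estimated.

Given a countable list of candidates $U_k$ and fixed penalties with $\sum_ke^{-\Delta_k}\le1$, our estimator is

$$\hat I:=\sup_k\{\ell(U_k)-\Delta_k/n\}.$$

## III. RATES OF CONVERGENCE

All proofs are given in Section VI. We begin with a bound that assumes only $I<\infty$. Let

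$$B_n:=\frac1n\sum_{m=1}^n\mathrm E\log\Big(1+\frac{w-1}m\Big).$$

**Theorem 1:** *If the list contains a kernel $g$ with penalty $\Delta$, then*

$$\mathrm E|\hat I-\bar I_n|\le D(g)+B_n+\frac{\Delta+2}n .$$

**Unbounded Cases:** Let $\mathcal G$ be a known class of kernels. We call $\Phi:[1,\infty)\to(0,\infty)$ a *tail gauge* if it is measurable, $\Phi(1)=1$, and for some $\Lambda\ge1$ and $0<\beta<1$,

$$\frac1\Lambda\Big(\frac{\log et}{\log es}\Big)^2\le\frac{\Phi(t)}{\Phi(s)}\le\Lambda\Big(\frac ts\Big)^\beta\qquad(1\le s\le t).\tag{1}$$

Its rate is

$$\tau_n:=\sup_{n\le t\le n^2}\frac{\log(et/n)}{\Phi(t)}.$$

For $\Phi(t)=t^\beta$ we have $\tau_n\asymp n^{-\beta}$. For $\Phi(t)=(\log et)^p$ with $p\ge2$ we have $\tau_n\asymp(\log n)^{1-p}$. We use the following assumptions.

1. There are $K,\gamma>0$ such that, for each $\epsilon\in(0,1]$, some set $\mathcal N_\epsilon$ of at most $\exp(K\epsilon^{-\gamma})$ kernels covers $\mathcal G$. This means that each $g\in\mathcal G$ satisfies $e^{-\epsilon}g'\le g\le e^\epsilon g'$ for some $g'\in\mathcal N_\epsilon$.
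2. We have $w=abg$ $Q$-a.e., for some $g\in\mathcal G$ and some non-negative $a(x)$, $b(y)$.
3. We have $\mathrm E\,\Phi(w\vee1)\le L$ for a tail gauge $\Phi$.

The kernels may vanish or be unbounded, and no regularity is required of $a$, $b$, or the marginals.

**Theorem 2:** *Under Assumptions 1–3, the estimator with the first list of Section IV satisfies*

$$\mathrm E|\hat I-\bar I_n|\le C(n^{-2/(2+\gamma)}+\tau_n),$$

$$\mathrm E|\hat I-I|\le C(n^{-1/2}+n^{-2/(2+\gamma)}+\tau_n),$$

*where $C$ depends only on $K,\gamma,\beta,\Lambda,L$.*

In particular, if $\gamma<2$ and $\tau_n=o(n^{-1/2})$, then $\sqrt n(\hat I-I)$ converges in law to $\mathcal N(0,\mathrm{Var}\log w)$.

**Bounded Cases:** Next we use the entropy condition of [1], which refers to the unknown measure $Q$. Let $N_{[]}(\epsilon,\mathcal G,h)$ be the smallest number of brackets $[l,u]$ with $h(l,u)\le\epsilon$ that cover $\mathcal G$ pointwise.

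4. The kernels in $\mathcal G$ take values in $[0,1]$, and $\log N_{[]}(\epsilon,\mathcal G,h)\le K\epsilon^{-\gamma}$ for some $K,\gamma>0$ and all $\epsilon>0$. For measurability, each member of $\mathcal G$ is a pointwise limit of a sequence from one countable subclass.

**Theorem 3:** *Suppose Assumption 4 holds, and use the second list of Section IV. Let $T\ge1$, and let $v=abg$ with $g\in\mathcal G$ and $a(x)b(y)\le T$. Put $\theta_n:=(K/n)^{2/(2+\gamma)}+(\log n)/n$. Then, with an absolute constant $C$,*

$$\mathrm E|\hat I-\bar I_n|\le\Big(\sqrt{D(w\|v)}+C\sqrt{T\theta_n}\Big)^2+D(w\|w\wedge T).$$

*The last term is at most $D(w\|v)$, and it vanishes if $w\le T$.*

On $[0,T]$ we have $s\log^2s\le C_T(s\log s-s+1)$. Thus $w=v$ implies

$$\mathrm E|\hat I-I|\le C_T'\big(\sqrt{I/n}+\theta_n\big).$$

The model of [1] is a cone of kernels. It is covered by taking $\mathcal G$ to be the members bounded by one and letting $ab$ be a constant.

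**Lower Bounds:** Every term in Theorem 2 is needed.

**Theorem 4:** *Fix $\gamma>0$, a tail gauge $\Phi$, and $L\ge3\Lambda$. There are a class $\mathcal G$ on $\mathbb R\times\mathbb R$ satisfying Assumption 1 with $K=2$, and a constant $c>0$, such that for all large $n$ and every estimator $\tilde I$,*

$$\sup_P\mathrm E|\tilde I-\bar I_n|\ge c\,(n^{-2/(2+\gamma)}+\tau_n),$$

$$\sup_P\mathrm E|\tilde I-I|\ge c\,(n^{-1/2}+n^{-2/(2+\gamma)}+\tau_n).$$

*The suprema are over laws with Lebesgue densities that satisfy Assumptions 2 and 3. Moreover:*

*(a) The lower bound $c\tau_n$ for both losses already holds for a class consisting of one kernel.*

*(b) With $\tau_n$ deleted, both bounds hold for a class satisfying Assumption 4 for every $Q$, over laws with $w=abg$ and $ab\le3$.*

Thus, for power moments, a uniform $n^{-1/2}$ rate is available for every class with entropy exponent $\gamma$ exactly when $\gamma\le2$ and $\beta\ge1/2$. Particular classes can be easier.

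**The Original MLMI:** Let $\mathcal C$ be the set of finite non-negative combinations of a family of basis functions $\varphi$. Let $\mathcal C_n$ be the cone generated by a possibly random subfamily. MLMI is

$$\hat I^{\rm MLMI}:=\sup\Big\{\frac1n\sum_i\log g(X_i,Y_i)\ \Big|\ g\in\mathcal C_n,\ Q_ng=1\Big\},$$

where

$$Q_nf:=\frac1{n(n-1)}\sum_{i\ne j}f(X_i,Y_j).$$

**Theorem 5:** *Suppose that $0\le\varphi\le\xi$ and $Q\varphi\ge\epsilon_0>0$ for all $\varphi$, and that $\{g\in\mathcal C\mid g\le1\}$ satisfies the entropy bound of Assumption 4 with $\gamma<2$. If $w\in\mathcal C_n$ with probability tending to one, then*

$$\hat I^{\rm MLMI}=\bar I_n+O_p(n^{-2/(2+\gamma)}).$$

These are the hypotheses of [1, Corollary 2] without the lower bound on the model. The conclusion improves $O_p(n^{-1/(2+\gamma)})$ to asymptotic normality at rate $n^{-1/2}$. The classes in Theorem 4 are not cones, so we do not claim that the remainder is optimal among cones.

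## IV. MODEL SELECTION

We now give the two lists. Neither uses $K$, $\gamma$, $\Phi$, $L$, $T$, or the marginals. They can be merged by adding $\log2$ to every penalty.

**Unbounded Cases:** For $j\ge0$, take a smallest cover $\mathcal N_{2^{-j}}$. Give each of its members the penalty $\log|\mathcal N_{2^{-j}}|+(j+1)\log2$.

**Bounded Cases:** Here the cover is built from the broken sample. Write $\langle U\rangle:=n^{-2}\sum_{i,j}U_{ij}$, and apply arithmetic and inequalities to matrices entrywise.

For $k\ge0$, consider tuples $\mathcal U$ of $2^k$ matrices with $\sqrt{U_{ij}}\in\{0,1/n,\dots,1\}$. Choose the first tuple, in a fixed enumeration, that minimizes

$$\sup_{g\in\mathcal G}\ \min_{U\in\mathcal U,\ U\ge G}\langle(\sqrt U-\sqrt G)^2\rangle ,$$

where $\min\emptyset=\infty$. Call the minimal value $R_k^2$, and give each member of the tuple the penalty $(2k+1)\log2$. The inner minimum is lower semicontinuous in $G$, so the supremum may be taken over the countable subclass. The choice is therefore measurable.

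**Computation:** The quantity $n!Z(U)$ is a permanent. It can be approximated within a factor of two in randomized polynomial time [3], which changes a score by at most $(\log2)/n$. The lists are generally not of polynomial size, however, and we do not claim that $\hat I$ is efficiently computable.

## V. RELATION TO EXISTING METHODS

In this section, we compare our results with earlier work and identify the ideas we borrow.

**Variational Methods:** The closest results are [1] and [2]. The $n^{-1/2}$ rate in [2, Theorem 2(b)] assumes $\gamma<2$ and a model lying between two positive constants. A term of order $n^{-2/(2+\gamma)}$ already occurs in the proofs there. Neural versions are analyzed in [4]. Our results go beyond [1] and [2] in the following respects.

- The ratio may vanish and may have heavy tails, and the cost of the tails is found exactly.
- Every $\gamma>0$ is allowed.
- The model has to be correct only up to marginal factors.
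- The distance to $\bar I_n$ has a matching lower bound, even when it is smaller than $n^{-1/2}$.

Theorem 5 uses the classical device of averaging the fitted and true functions [5], [2].

**Smoothness-Based Methods:** Holzmann and Meister [6] estimate KL divergence at rate $n^{-1/2}$ when the ratio is Hölder of order above half the dimension and lies between known positive constants. Smoothness of the densities themselves is used in [7]–[9]. Such structure can give better rates than entropy alone, and our results do not supersede those.

**Conditional and Contrastive Methods:** Conditioning on order statistics to remove nuisance functions goes back at least to Kalbfleisch [10]. Assumption 2 is the odds ratio model of [11]. Lang, Liu, and Qin [12] fit such interactions nonparametrically and derive an error bound for MI. The quantity $Z(W)$ is the likelihood ratio of the broken sample problem; see [13].

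The InfoNCE score [14] normalizes each row separately, whereas $\ell$ normalizes over all matchings. Our penalties follow the resolvability approach of [15], [16]. Lemma 2 below is the entropy argument for Bregman-type permanent bounds [17], [18].

**Lower Bounds:** McAllester and Stratos [19] showed that distribution-free lower confidence bounds on MI are limited to $O(\log n)$. Theorem 4 concerns point estimation, and it applies even when the kernel is known. For entropy on large alphabets, polynomial approximation gains a logarithmic factor over the plug-in method [20]. Theorem 4(a) excludes such a gain over $\tau_n$ for general kernels. Its proof uses the fact that odds ratios can be read only from cycles, together with additive secret sharing.

## VI. PROOFS

**Preliminaries:** Consider the reference law under which $S\sim P_X^n\otimes P_Y^n$ and $\sigma$ is independent and uniform. Relative to it, the true law of $(S,\sigma)$ has density $\prod_iW_{i\sigma(i)}=e^{n\bar I_n}$. Hence $S$ has density $Z(W)$. Given $S$, the law of $\sigma$ is $\mu_W$, where

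$$\mu_U(\pi):=\frac{\prod_iU_{i\pi(i)}}{n!\,Z(U)}.$$

**Lemma 1:** *Every candidate, even one depending on $P$, satisfies $\mathrm E\,\ell(U)\le I$. Every list satisfies*

$$\mathrm E|\hat I-\bar I_n|\le I-\mathrm E\hat I+2/n.$$

*Proof:* Under the reference law, $e^{n\ell(U)}$ has conditional mean at most one given $S$. Therefore $\mathrm E\,e^{n(\ell(U)-\bar I_n)}\le1$, and Jensen's inequality gives the first claim.

Summing with weights $e^{-\Delta_k}$ gives $\mathrm E\,e^{n(\hat I-\bar I_n)}\le1$, so $\mathrm E(\hat I-\bar I_n)_+\le1/n$. Now use $|s|=-s+2s_+$. ∎

Put $H_n:=\sum_{m\le n}1/m$ and

$$J(U):=\frac1n\sum_i\log U_{i\sigma(i)}-\langle U\rangle+1.$$

**Lemma 2:** *If $Z(U)>0$, then for any ordering $\preceq$ of the rows,*

$$\log(n!Z(U))\le\mathrm E_{\pi\sim\mu_U}\sum_i\log\sum_{j\succeq i}U_{i\pi(j)}.\tag{2}$$

*If $0\le U\le T$, then $\ell(U)\ge J(U)-TH_n/n$.*

*Proof:* Visit the rows in order. In each row, choose an unused column with probability proportional to its entry, and stop if all such entries vanish. This defines the sub-probability

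$$q(\pi)=\prod_i\frac{U_{i\pi(i)}}{\sum_{j\succeq i}U_{i\pi(j)}}.$$

Inequality (2) says that $\mathrm E_{\mu_U}\log(q/\mu_U)\le0$, which is Jensen's inequality.

For the second claim we may assume $Z(U)>0$, since otherwise $J(U)=-\infty$. Average (2) over a uniform ordering. The number $m$ of rows $j\succeq i$ is uniform on $\{1,\dots,n\}$. Given $m$, those other than $i$ form a uniform subset.

Let $r_i$ be the sum of row $i$. Given $m$ and $\pi$, the inner sum in (2) has mean at most $T+\frac{m-1}{n-1}r_i\le T+mr_i/n$. Applying Jensen's inequality and subtracting $\log n!$ gives

$$\log Z(U)\le\sum_i\frac1n\sum_{m=1}^n\log\Big(\frac Tm+\frac{r_i}n\Big)\le TH_n+n\langle U\rangle-n.\qquad∎$$

We also use Hoeffding's representation [21]: $Q_nf$ is an average of means of $\lfloor n/2\rfloor$ i.i.d. samples from $Q$. Expectations of convex functionals of $Q_n$ are therefore bounded by their i.i.d. counterparts.

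**Proof of Theorem 1:** Apply (2) to $W$ given $S$, with the natural ordering. Since $\sigma\sim\mu_W$,

$$\mathrm E\log Z(W)\le\sum_i\mathrm E\log\frac{\sum_{j\ge i}w(X_i,Y_j)}{n-i+1}\le nB_n.$$

The last step is Jensen's inequality given $(X_i,Y_i)$, because the terms with $j>i$ have conditional mean one. The negative part of $\log Z(W)$ is integrable, since $\mathrm E[1/Z(W)]\le1$.

Let $v=abg$ with $D(w\|v)<\infty$. Then $v>0$ $P$-a.s., so $\ell(G)=\ell(V)$ a.s. Changing to the reference law gives $\mathrm E[Z(V)/Z(W)]\le(Qv)^n$. Hence

$$I-\mathrm E\,\ell(G)=P\log\frac wv+\frac1n\mathrm E\log Z(V)\le P\log\frac wv+\log Qv+B_n\le D(w\|v)+B_n.$$

Take the infimum over $a,b$ and apply Lemma 1. ∎

**Proof of Theorem 2:** If $g'$ covers $g$ at scale $\epsilon\le1$, then $abg'=we^f$ with $|f|\le\epsilon$. Thus

$$D(g')\le P(e^f-1-f)\le\epsilon^2.$$

Taking $\epsilon=2^{-j}\asymp n^{-1/(2+\gamma)}$ in Theorem 1 bounds all terms except $B_n$ by $Cn^{-2/(2+\gamma)}$.

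Let $\psi(t):=n^{-1}\sum_{m\le n}\log(1+t/m)$, so that $B_n\le\mathrm E\,\psi(w\vee1)$. We show that $\psi(t)\le C\tau_n\Phi(t)$ for all $t\ge1$.

For $t\le n$, the inequality $\log(1+s)\le s^\beta/\beta$ and (1) give

$$\psi(t)\le\frac{(t/n)^\beta}{\beta(1-\beta)}\le C\frac{\Phi(t)}{\Phi(n)}\le C\tau_n\Phi(t).$$

For $t>n$, the inequality $n!\ge(n/e)^n$ gives $\psi(t)\le2\log(et/n)$. This settles $t\le n^2$. For $t>n^2$, (1) gives

$$\frac{\log et}{\Phi(t)}\le\Lambda\frac{\log en^2}{\Phi(n^2)}\le2\Lambda\tau_n.$$

Therefore $B_n\le CL\tau_n$, which proves the first bound.

Finally, $s\log^2s\le1$ on $[0,1]$, and $\log^2t\le\Lambda\Phi(t)$ for $t\ge1$. Hence $\mathrm E\log^2w\le1+\Lambda L$ and $\mathrm E|\bar I_n-I|\le Cn^{-1/2}$. ∎

**Proof of Theorem 3:** Write $D:=D(w\|v)$, which we may assume finite. Put $w^T:=w\wedge T$ and $D_T:=D(w\|w^T)$. The function $s\mapsto w\log(w/s)-w+s$ is minimized on $[0,T]$ at $w^T$, so $D_T\le D$.

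*Step 1: the empirical cover.* Let $\delta:=(K/n)^{2/(2+\gamma)}$. Take $N\le e^{n\delta}$ brackets $[l_j,u_j]$ with values in $[0,1]$ such that $f_j:=(\sqrt{u_j}-\sqrt{l_j})^2$ has $Qf_j\le\delta$.

With $r:=\lfloor n/2\rfloor\ge n/3$, Hoeffding's representation gives $\mathrm E\,e^{rQ_nf_j}\le e^{r(e-1)\delta}$. Hence

$$\mathrm E\max_jQ_nf_j\le(e-1)\delta+\frac{\log N}r\le5\delta.$$

Also $\langle F_j\rangle\le Q_nf_j+1/n$. Rounding the $\sqrt{u_j}$ up to multiples of $1/n$ gives an admissible tuple for $k:=\lceil\log_2N\rceil$. For this $k$,

$$\mathrm E R_k^2\le10\delta+3/n,\qquad\Delta\le2n\delta+3.\tag{3}$$

*Step 2: reflection.* Let $U^0$ be the first member of the chosen tuple with $U^0\ge G$ and $\langle(\sqrt{U^0}-\sqrt G)^2\rangle\le R_k^2$. Put

$$U_{ij}:=a(X_i)b(Y'_j)U^0_{ij},\qquad\tilde U:=W^TV/U,$$

where $W^T$ is the matrix of $w^T$ and $0/0:=0$. Then $V\le U\le T$, $\tilde U\le T$, and $\ell(U)=\ell(U^0)$ a.s.

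The matrix $\tilde U$ is a function of $S$, so Lemmas 1 and 2 give

$$\mathrm EJ(\tilde U)\le I+TH_n/n.\tag{4}$$

Since $U\tilde U=VW^T$,

$$J(U)+J(\tilde U)=J(V)+J(W^T)-\langle U+\tilde U-V-W^T\rangle.\tag{5}$$

All terms are integrable, because $\log v$ and $\log w^T$ lie in $L_1(P)$ and $V\le U\le T$.

Put $\Gamma:=\sqrt U-\sqrt V$. At entries where $U>W^T$,

$$U+\tilde U-V-W^T=\frac{(U-V)(U-W^T)}U\le4\Gamma\big(\Gamma+|\sqrt V-\sqrt{W^T}|\big).\tag{6}$$

At the other entries the left side is non-positive, so the upper bound in (6) holds everywhere.

*Step 3: expectations.* For a kernel $f\le T$ we have $\mathrm E\langle F\rangle\le Qf+T/n$. Consequently

$$\mathrm EJ(V)\ge I-D-T/n,\qquad\mathrm EJ(W^T)\ge I-D_T-T/n,$$

$$\mathrm E\langle(\sqrt V-\sqrt{W^T})^2\rangle\le h^2(v,w)+T/n\le D+T/n.$$

Moreover $\mathrm E\langle\Gamma^2\rangle\le s^2:=T\,\mathrm ER_k^2$. Combining (4)–(6) with the Cauchy–Schwarz inequality yields

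$$I-\mathrm EJ(U)\le\big(\sqrt{D+T/n}+2s\big)^2+D_T+T(1+H_n)/n.$$

By Lemma 2, $\hat I\ge J(U)-TH_n/n-\Delta/n$. Now (3) and Lemma 1 complete the proof. ∎

**Proof of Theorem 4:** We use Le Cam's method. Suppose two priors are supported on laws with MI equal to $I_0$ and $I_1$, respectively, and their $n$-sample mixtures are within total variation $1/2$. Then every estimator has mean error at least $|I_1-I_0|/4$ for some law.

If in addition $(\mathrm E\log^2w/n)^{1/2}=o(|I_1-I_0|)$ uniformly over these laws, the triangle inequality gives a bound of the same order for the distance to $\bar I_n$. It suffices to obtain each term separately.

*Step 1: the class.* Let $\omega_1,\omega_2,\dots$ be the non-constant Walsh functions on $[0,1)$, extended by zero. Let $\mathcal G_0$ consist of the constant $1$ and

$$g_{k,j}(x,y):=1+r_k\,\omega_j(x)\omega_1(y),\qquad r_k:=\tfrac12k^{-1/\gamma},\quad k\ge1,\ 1\le j\le2^k.$$

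Let $\mathcal G:=\mathcal G_0\cup\{g^*\}$, where $g^*$ is defined in Step 3.

For $\epsilon\le1$, at most $2^{\epsilon^{-\gamma}+1}-2$ of the $g_{k,j}$ have $r_k>\epsilon/2$. The others are covered at scale $\epsilon$ by the constant $1$. Thus Assumption 1 holds with $K=2$.

After division by two, those other kernels lie in the single bracket $[(1-\epsilon/2)/2,(1+\epsilon/2)/2]$, whose width is at most $\epsilon$. So $\{g/2\mid g\in\mathcal G_0\}$ satisfies Assumption 4 for every $Q$. This is the class in (b).

*Step 2: the first two terms.* Take $k:=\lceil n^{\gamma/(2+\gamma)}\rceil$, so that $nr_k^2\le k/4$. On the unit square, compare the uniform law with a uniformly chosen density $g_{k,j}$. These densities have uniform marginals, a common MI of at least $r_k^2/2$, and $\mathrm E\log^2w\le4r_k^2$.

By orthogonality, the $\chi^2$-divergence of the mixture from the uniform law is

$$2^{-k}\{(1+r_k^2)^n-1\}\le2^{-k}e^{k/4}\to0.$$

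Since $r_k^2\asymp n^{-2/(2+\gamma)}$ and $nr_k^2\to\infty$, this gives the entropy term for both losses.

Next consider the densities $(1+t\omega_1(x))g_{1,1}(x,y)$ on the unit square, for $t\in[1/4,1/2]$. Their ratio is $g_{1,1}/(1+t\omega_1(y)/2)$. Their MI is $H_b(1/2+t/4)-H_b(1/4)$, where $H_b$ is the binary entropy, and its derivative in $t$ is bounded away from zero. The values $t=1/2$ and $t=1/2-1/(4\sqrt n)$ have $n$-sample $\chi^2$-divergence at most $e^{1/8}-1$. This gives the term $n^{-1/2}$.

All laws in this step have $w\le2$, so they satisfy Assumption 3. They also satisfy the factor bound in (b).

*Step 3: one kernel for the tail term.* Each variable takes values in a countable alphabet. It consists of a symbol $o$ and all labels $(N,q,u,i,\xi)$, with integers $N,q,u\ge2$, $i\in\mathbb Z_N$, and $\xi\in\mathbb Z_q^N$.

Put $g^*(o,o):=1$. For labels $x=(N,q,u,i,\xi)$ and $y=(N,q,u,j,\zeta)$, let $d\in\{0,\dots,q-1\}$ be $\xi_j+\zeta_i$ modulo $q$, and put

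$$g^*(x,y):=u^d\,\mathbf 1\{d\ne0\}.$$

In all other cases put $g^*:=0$. Identifying symbols with disjoint unit intervals in $[1,\infty)$ and spreading mass uniformly gives a kernel on $\mathbb R^2$ and laws with densities. This changes neither the MI nor the statistical problem.

Any code matrix $(d_{ij})\in\mathbb Z_q^{N\times N}$ can be embedded in $g^*$. Draw the $\xi^i_j$ independently and uniformly, and put $\zeta^j_i:=d_{ij}-\xi^i_j$. The labels $x_i=(N,q,u,i,\xi^i)$ and $y_j=(N,q,u,j,\zeta^j)$ then satisfy

$$g^*(x_i,y_j)=u^{d_{ij}}\mathbf 1\{d_{ij}\ne0\}.$$

The pairs $(\xi^i_j,\zeta^j_i)$ are independent, and each coordinate alone is uniform. Therefore the law of any subcollection of labels depends only on the submatrix of $d$ on the corresponding rows and columns.

*Step 4: the priors.* Choose $t\in[n,n^2]$ with $\log(et/n)/\Phi(t)\ge\tau_n/2$, and set

$$m:=\frac1{27\Phi(t)},\qquad\rho:=\frac1{\lceil8nm\rceil},\qquad u:=\lceil t/n\rceil+1.$$

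Since $\tau_n\ge1/\Phi(n)$, (1) gives $\Phi(t)\le2\Lambda n^\beta\log(en)$. It also gives $\Phi(t)\to\infty$. Hence $m\to0$ and $nm/\log^2n\to\infty$.

Let $N$ be a large multiple of $(u+1)/\rho$. Draw $z:\mathbb Z_N\to\{*,0,1\}$ uniformly among the maps that take these three values with frequencies

$$1-\rho,\qquad\frac{\rho u}{u+1},\qquad\frac\rho{u+1}.$$

For $s\in\{0,1\}$ define $f_s(*):=0$, and $f_s(z):=c_su^{sz}$ for $z\in\{0,1\}$, where $c_0:=1$ and $c_1:=(u+1)/(2u)$. Then $\sum_if_s(z_i)=\rho N$.

Draw $\lambda_i,\nu_j$ independently and uniformly from $\{1,\dots,M\}$, where $M:=48n^2$. Take $q:=2M+2$ and embed the code

$$d_{ij}:=\begin{cases}0&\text{if }z_{i-j}=*,\\ sz_{i-j}+\lambda_i+\nu_j&\text{otherwise.}\end{cases}$$

Under prior $s$, the law $P$ puts mass $1-m$ on $(o,o)$ and mass $mf_s(z_{i-j})/(\rho N^2)$ on $(x_i,y_j)$. Every $x_i$ and $y_j$ has marginal mass $m/N$, so

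$$w(o,o)=\frac1{1-m},\qquad w(x_i,y_j)=\frac{f_s(z_{i-j})}{m\rho}.$$

Assumption 2 holds with the kernel $g^*$ and

$$a(x_i)=\frac{c_su^{-\lambda_i}}{m\rho},\quad b(y_j)=u^{-\nu_j},\quad a(o)=\frac1{1-m},\quad b(o)=1.$$

For large $n$, the nonzero values of $w(x_i,y_j)$ lie between $1$ and $9nu\le27t$. By (1),

$$\mathrm E\,\Phi(w\vee1)\le2\Lambda+27\Lambda m\Phi(t)=3\Lambda,$$

so Assumption 3 holds.

The MI is constant under each prior, and

$$I_1-I_0=\frac m2\log\frac{(u+1)^2}{4u}\ge c\,m\log(et/n)\ge c'\tau_n.$$

Also $\mathrm E\log^2w\le Cm\log^2n$, so $(\mathrm E\log^2w/n)^{1/2}=o(m)$.

*Step 5: the mixtures are close.* Call a sample *heavy* if it differs from $(o,o)$. The set of heavy samples has the same law under both priors. Condition on this set, and denote the indices of the heavy samples by $(i_k,j_k)$. By Step 3, it suffices to compare the joint laws of these indices and the submatrix $(d_{i_kj_l})_{k,l}$.

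Keep $n$ fixed and let $N\to\infty$. Relative to uniform indices independent of $z$, the law of the indices and $z$ has density $\prod_kf_s(z_{i_k-j_k})/\rho$. This density is bounded uniformly in $N$. For uniform indices, all differences $i_k-j_l$ are distinct with probability $1-o(1)$. On that event the marks $z_{i_k-j_l}$ are sampled without replacement from $N$ items.

Up to $o(1)$ in total variation, we may therefore assume the following:

- The indices are uniform subject to these differences being distinct, and they are independent of the marks.
- The marks are independent.
- The marks with $k=l$ are never $*$, and those with $k\ne l$ differ from $*$ with probability $\rho$.

Form the bipartite graph on the sampled rows and columns whose edges are the marks different from $*$. Its law is the same for $s=0$ and $s=1$.

Contract the edges with $k=l$. This gives a loopless multigraph on the heavy samples, with two possible edges per pair, and it has a cycle exactly when the bipartite graph does. Averaging also over the heavy set, the expected number of cycles is at most

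$$\sum_{r\ge2}(2nm\rho)^r\le\sum_{r\ge2}4^{-r}=\frac1{12}.$$

Suppose the graph is a forest, and fix its marks. By rooting each tree and moving outward, we find integers $\lambda'_i,\nu'_j$ of absolute value at most $2n$ such that $z_{i-j}=\lambda'_i+\nu'_j$ on every edge. The submatrix for $s=1$ is then the submatrix for $s=0$ with $(\lambda,\nu)$ shifted by $(\lambda',\nu')$.

This shift changes the law of at most $2n$ uniform variables, by at most $4n^2/M=1/12$ in total variation. For $s=0$, the law of the submatrix depends on the marks only through the graph. The two mixtures are thus within $1/6+o(1)$, which is less than $1/2$ for large $N$. This proves (a) and the theorem. ∎

**Proof of Theorem 5:** Expectations of suprema are outer expectations where necessary. Finite bracketing and the law of large numbers give $\sup_\varphi|Q_n\varphi-Q\varphi|\to0$ in probability. With probability tending to one, the coefficients of every feasible $g$ therefore sum to at most $2/\epsilon_0$. Hence all feasible $g$, and $w$, lie in $\mathcal C^M:=\{g\in\mathcal C\mid g\le M\}$ for a fixed $M$.

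The $U$-statistic $Q_nw-1$ is bounded and degenerate, so it is $O_p(1/n)$. Since $w/Q_nw$ is feasible with probability tending to one,

$$\hat I^{\rm MLMI}\ge\bar I_n-O_p(1/n).$$

For the upper bound, put $\bar g:=(g+w)/2$ and

$$\Psi_n(g):=\frac1n\sum_i\log\frac{\bar g}w(X_i,Y_i)-Q_n(\bar g-w).$$

As $\log(g/w)\le2\log(\bar g/w)$, with probability tending to one,

$$\hat I^{\rm MLMI}-\bar I_n\le2\sup_{\mathcal C^M}\Psi_n+1-Q_nw.$$

Furthermore $\mathrm E\Psi_n(g)=-D(w\|\bar g)\le-h^2(g,w)/16$.

We use the following maximal inequality [22, Lemma 3.4.3]. Let $\|f\|_B^2:=2\mathrm E(e^{|f|}-1-|f|)$. Suppose $\|f\|_B\le t$ throughout a class, and let $\mathcal J:=\int_0^t\sqrt{1+\log N_{[]}(\epsilon)}\,d\epsilon$, with brackets measured by $\|\cdot\|_B$. Then the expected supremum of the absolute centered means of $n$ i.i.d. samples is at most $C\{\mathcal J/\sqrt n+\mathcal J^2/(t^2n)\}$.

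For $0\le g_1,g_2\le M$, the inequalities $e^s-1-s\le2(e^{s/2}-1)^2$ for $s\ge0$ and $\bar g_i\ge w/2$ give

$$\|\log(\bar g_1/\bar g_2)\|_B^2\le8h^2(g_1,g_2)\quad\text{under }P.$$

Boundedness gives $\|\bar g_1-\bar g_2\|_B\le C_Mh(g_1,g_2)$ under $Q$. Both transformations of $g$ are monotone, so they preserve brackets. Using Hoeffding's representation for the $Q_n$ term, we obtain, for $t\le2\sqrt M$,

$$\mathrm E\sup_{g\in\mathcal C^M,\ h(g,w)\le t}|\Psi_n-\mathrm E\Psi_n|\le C\big(t^{1-\gamma/2}n^{-1/2}+t^{-\gamma}n^{-1}\big).$$

With $t_n:=n^{-1/(2+\gamma)}$ and $t=2^jt_n$, $j\ge0$, this is at most $C2^jt_n^2$. By Markov's inequality, $\Psi_n$ is positive somewhere on the shell $2^{j-1}t_n<h(g,w)\le2^jt_n$ with probability at most $C2^{-j}$. On each ball $h(g,w)\le2^{j_0}t_n$ its supremum is $O_p(t_n^2)$. Summing over $j>j_0$ and letting $j_0$ grow gives $\sup_{\mathcal C^M}\Psi_n=O_p(t_n^2)$. ∎

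## VII. CONCLUSIONS

We have analyzed an MI estimator based on the conditional likelihood of the pairing. Under Assumptions 1–3, its error is of order $n^{-1/2}+n^{-2/(2+\gamma)}+\tau_n$, and this rate is minimax for the worst class with the given entropy. The tail term has a simple source: when the ratio exceeds the sample size, the samples can form a forest, on which dependence cannot be separated from the marginal factors. Attaining these rates in polynomial time for large classes remains open.

## REFERENCES

[1] T. Suzuki, M. Sugiyama, and T. Tanaka, "Mutual information approximation via maximum likelihood estimation of density ratio," *Proc. IEEE ISIT*, 2009.

[2] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010; arXiv:0809.0853.

[3] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, 2004.

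[4] S. Sreekumar and Z. Goldfeld, "Neural estimation of statistical divergences," *J. Mach. Learn. Res.*, vol. 23, 2022.

[5] S. van de Geer, *Empirical Processes in M-Estimation*. Cambridge Univ. Press, 2000.

[6] H. Holzmann and A. Meister, "Local polynomial density ratio estimation," arXiv:2609.38412, 2026.

[7] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

[8] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, 2020.

[9] T. B. Berrett and R. J. Samworth, "Efficient functional estimation and the super-oracle phenomenon," *Ann. Statist.*, vol. 51, 2023.

[10] J. D. Kalbfleisch, "Likelihood methods and nonparametric tests," *J. Amer. Statist. Assoc.*, vol. 73, 1978.

[11] H. Y. Chen, "A semiparametric odds ratio model for measuring association," *Biometrics*, vol. 63, 2007.

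[12] J. Lang, Y. Liu, and J. Qin, "Deep conditional distribution estimation via nonparametric exponential tilt models," arXiv:2611.27664, 2026.

[13] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," arXiv:2503.14619, 2025.

[14] A. van den Oord, Y. Li, and O. Vinyals, "Representation learning with contrastive predictive coding," arXiv:1807.03748, 2018.

[15] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[16] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[17] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, 1997.

[18] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," *Proc. IEEE FOCS*, 2019.

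[19] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," *Proc. AISTATS*, 2020.

[20] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[22] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
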